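\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\mA}{\mathbf A}
\DeclareMathOperator{\im}{im}

\title{Tensor Topic Modeling Without the Tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor topic models describe a corpus indexed by two attributes, such as reviewer and paper, through a Tucker decomposition whose core records how the attributes jointly select topics. Existing guarantees require a labeled document for every pair. We show that neither the complete array nor the labels are needed. With $K_1$ reviewer types, $K_2$ paper categories and $K_3$ topics, a generic model is identified by unlabeled documents in which no reviewer or paper appears twice if and only if $K_3\ge K_1+K_2$. Above this threshold we determine the number of documents required up to a constant factor. We also find how long documents must be for the core to be learnable under an arbitrary, unknown assignment of reviewers to papers. The length is of order $\binom{K_1+K_2-2}{K_1-1}$ at the threshold, and of order $K_1K_2/K_3$ once $K_3\ge2(K_1+K_2)$. From $n$ sufficiently long documents of $M$ words, we estimate the core up to reparametrization at the optimal rate $(nM)^{-1/2}$, plus the error in the topic matrix, even when $M$ stays bounded.
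\end{abstract}

\section{Introduction}

Take $N_1$ reviewers, $N_2$ papers and a vocabulary of $R$ words. In the tensor topic model of Liu and Donnat \cite{LD}, the review of paper $j$ by reviewer $i$ consists of $M$ independent words with distribution $\mathcal D_{ij\star}$, where
\begin{equation}\label{eq:ttm}
\mathcal D_{ijr}=\sum_{k_1=1}^{K_1}\sum_{k_2=1}^{K_2}\sum_{k_3=1}^{K_3}\mathcal G_{k_1k_2k_3}\,\mA^{(1)}_{ik_1}\mA^{(2)}_{jk_2}\mA^{(3)}_{rk_3}.
\end{equation}
The rows of $\mA^{(1)}$ and $\mA^{(2)}$ are mixed memberships over reviewer types and paper categories. The columns of $\mA^{(3)}$ are topics. Each fiber $\mathcal G_{k_1k_2\star}$ of the core is a distribution over topics. The core describes how the two attributes interact, and its consistent estimation is the main result of \cite{LD}. That result uses all $N_1N_2$ documents together with their positions in the array. Data seldom come in this form.
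\begin{itemize}
\item \emph{Example 1 (peer review).} A paper receives a few reviews, from reviewers chosen for their expertise, and the reviews are released without names.
\item \emph{Example 2 (marketing).} Households do not shop in every period. The complete array analyzed in \cite{LD} retains 176 of 2,500 households.
\item \emph{Example 3 (biology).} A microbiome sample reflects both the host and the stage of a biological cycle. In a cross-sectional study each host is sampled once, and the stage may be unrecorded.
\end{itemize}
We therefore ask how much of the tensor is needed to learn the model.

Set $p=K_1-1$, $q=K_2-1$ and $m=K_3-1$. Drop the last coordinate of each probability vector, and let a bar restore it. Memberships become points $a\in\R^p$ and $b\in\R^q$. The core becomes a map $G:\R^p\times\R^q\to\R^m$ that is \emph{biaffine}, meaning affine in each argument. A \emph{design} is any set of $n$ reviewer--paper pairs. Its $s$-th document has memberships $x_s=(a_s,b_s)$ and word distribution
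\begin{equation}\label{eq:model}
D_s=\mA^{(3)}\,\overline{G(x_s)},\qquad s\in[n].
\end{equation}
We observe the documents but not the design. A \emph{matching} is a set of pairs no two of which share a reviewer or a paper.

Throughout, the ranks are known, $K_1,K_2\ge2$, $2\le K_3\le K_1K_2$, and $\mA^{(3)}$ has full column rank. The bound $K_3\le K_1K_2$ and the rank condition are also implied by the assumptions of \cite{LD}.

\begin{definition}[Equivalence]
Let $\Gamma$ be the group of maps $\gamma(a,b)=(\alpha(a),\beta(b))$ with $\alpha,\beta$ affine and invertible. If $p=q$, we also allow $\gamma$ to exchange $a$ and $b$. The parameters $(\mA^{(3)},G,(x_s))$ and $(\mA',G',(x'_s))$ are \emph{equivalent} if
\[
\mA'=\mA^{(3)}Q^{-1},\qquad \overline{G'}=Q\,\overline{G\circ\gamma},\qquad x'_s=\gamma^{-1}(x_s)
\]
for some $\gamma\in\Gamma$ and some invertible $Q$ whose columns sum to one.
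\end{definition}

\begin{definition}[Anchor conditions \cite{LD}]
Each reviewer type and each paper category has a pure member occurring in the design. Each topic has a word that occurs in that topic only.
\end{definition}

\begin{remark}
Apart from the exchange, equivalence is the ambiguity that remains when the whole tensor is known. The anchor conditions reduce it to relabeling. Indeed, if both parameter sets satisfy them, then $\alpha$ and $\beta$ map a simplex onto itself, so they permute its vertices. Also $Q$ and $Q^{-1}$ are both nonnegative, so $Q$ is a permutation matrix.
\end{remark}

\subsection{Our contributions}

\begin{itemize}
\item We prove that $K_3\ge K_1+K_2$ is the exact threshold for identifying a generic model from a matching. Above it, every design that contains a large enough matching identifies the core and all memberships without labels. We find the required size up to a constant factor (Theorem~\ref{thm:docs}).
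\item We show that the document length needed to identify the core lies between $d$ and $4d$, where $d$ is the least degree of a polynomial relation among the topic proportions (Theorem~\ref{thm:words}). We find $d$ exactly at the threshold, and up to a constant factor when $K_3\ge2(K_1+K_2)$ (Theorem~\ref{thm:degree}).
\item We give a linear-algebraic procedure that rebuilds the complete tensor from exact word distributions (Proposition~\ref{prop:oracle}), and an estimator with parametric rate for sampled words (Theorem~\ref{thm:est}).
\end{itemize}
For $K_1=K_2=K$ the orders of magnitude are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Number of topics & Documents needed ($M=\infty$) & Words per document ($n=\infty$)\\
\hline
$K_3<2K$ & no number suffices & no length suffices\\
$K_3=2K$ & $K^3$ & $4^K/\sqrt K$\\
$4K\le K_3\le K^2$ & $K^2$ & $K^2/K_3$\\
\hline
\end{tabular}
\end{center}
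In the last row, $K^2$ documents would be needed even if all memberships were known.

\subsection{Notations}

We write
\[
\kappa=m-p-q=K_3-K_1-K_2+1,\qquad g=\dim\Gamma=pK_1+qK_2,\qquad \Delta=\binom{p+q}{p}.
\]
Thus $K_3\ge K_1+K_2$ means $\kappa\ge1$. The biaffine maps form a vector space $\mathbb G$ of dimension $mK_1K_2$, in which the nonnegative cores have nonempty interior. ``Almost every'' and ``generic'' refer to Lebesgue measure. The Jacobian of $G$ at $x$ is $dG(x)$. The norm of a polynomial map is the Euclidean norm of its coefficients. The distance between two subspaces is the Frobenius distance between their orthogonal projections.

\section{Tensor Topic Modeling from Unlabeled Documents}

The topic proportions $w_s=G(x_s)$ lie on a set of dimension at most $p+q$ in $\R^m$. When $\kappa\ge1$, they satisfy polynomial equations that do not involve the memberships. Our methods learn these equations. Define
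\[
I_t(G)=\{P\in\R[w_1,\dots,w_m]:\ \deg P\le t,\ P\circ G=0\},
\]
where subscripts on $w$ inside a polynomial denote coordinates. Let $d$ be the least $t$ such that $I_t(G)\ne0$ for all $G\in\mathbb G$, and put $L=2d$. The number $d$ depends only on the ranks.

If $\kappa\le0$, a coordinate projection belongs to $\mathbb G$ and satisfies no equation, so $d=\infty$. If $\kappa\ge1$, then $d$ is finite by Theorem~\ref{thm:degree}.

Let $\tilde G$ be the bilinear map with $\tilde G((1,a),(1,b))=G(a,b)$.

\begin{definition}[Regular core]\label{def:reg}
For $\kappa\ge1$, a map $G\in\mathbb G$ is \emph{regular} if
\begin{enumerate}
\item[(i)] for each $t\le L$, $\dim I_t(G)$ is as small as possible over $\mathbb G$;
\item[(ii)] $\tilde G(\alpha,\beta)\ne0$ for all nonzero $\alpha\in\C^{p+1}$ and $\beta\in\C^{q+1}$.
\end{enumerate}
\end{definition}

Condition (i) says that the linear map $P\mapsto P\circ G$ has maximal rank. Condition (ii) says that $m>p+q$ bilinear forms have no common zero on a product of projective spaces of dimension $p+q$. Regular maps therefore form a $\Gamma$-invariant Zariski-open set of full measure.

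\subsection{Oracle procedure for rebuilding the tensor}

Suppose first that $D_1,\dots,D_n$ are known exactly. Two affine subspaces of $\im G$ pass through $w_s$. The \emph{reviewer flat} $G(a_s,\R^q)$ holds the reviewer fixed, and the \emph{paper flat} $G(\R^p,b_s)$ holds the paper fixed. The reviewer flat of $s$ meets the paper flat of $s'$ at the unobserved document $G(a_s,b_{s'})$.

\paragraph{Oracle Procedure.}
\begin{enumerate}
\item (Coordinates) Choose affine coordinates on the affine hull of the $D_s$. This gives points $w_s\in\R^m$.
\item (Equations) Compute the space $I$ of polynomials of degree at most $L$ that vanish at every $w_s$.
\item (Flats) For each $s$, let $T_s=\{y:\nabla P(w_s)\cdot y=0\text{ for all }P\in I\}$. Find a nonzero linear map $Z:T_s\to T_s$ such that
\[
y^\top\nabla^2P(w_s)\,Zy=0\qquad\text{for all }y\in T_s,\ P\in I.
\]
Translate its two eigenspaces to $w_s$.
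\item (Output) Sort these flats into two families, so that flats from different families meet in exactly one point. Map the intersection points back to $\R^R$ and return them as an $n\times n\times R$ tensor.
\end{enumerate}
Under the anchor conditions, the oracle procedure of \cite{LD} can then be applied to the output.

\subsection{Estimation procedure in the presence of noise}

When $M$ is bounded, no $w_s$ can be estimated consistently. A polynomial in $w_s$ of degree at most $M$ still has an unbiased estimate, and such estimates can be averaged over documents. Let $u(w)$ be the vector of monomials of degree at most $L$, and suppose $M\ge2L$.

\paragraph{Estimation Procedure.}
\begin{enumerate}
\item (Topics) Compute any estimate $\hat\mA^{(3)}$, for instance by the matrix methods of \cite{KW,TLD}, which use no labels. Let $\hat\Psi$ consist of the first $m$ rows of its pseudo-inverse. Replace each word $r$ by the vector $\hat\Psi_{\star r}\in\R^m$.
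\item (Moments) Cut each document into $\lfloor M/(2L)\rfloor$ blocks of $2L$ words. From a block with vectors $y_1,\dots,y_{2L}$, estimate the monomial $w_{k_1}\cdots w_{k_t}$, $k_1\le\dots\le k_t$, by $y_{1,k_1}\cdots y_{t,k_t}$. Average over all blocks to obtain an estimate $\hat\Sigma$ of
\[
\Sigma=\frac1n\sum_su(w_s)u(w_s)^\top.
\]
\item (Equations) Let $\hat I$ be spanned by the eigenvectors of the $\ell$ smallest eigenvalues of $\hat\Sigma$, where $\ell$ is the dimension of $I_L$ at a regular map.
\item (Core) Let $J$ be a point nearest to $\hat I$ in the closure of $\mathcal I=\{I_L(G'):G'\text{ regular}\}$. Choose $\hat G$ with $I_L(\hat G)=J$, or arbitrarily if there is none.
\item (Memberships) Let $(\hat a_s,\hat b_s)$ minimize $\|\hat G(x)-\hat w_s\|$ over $x\in\R^{p+q}$, where $\hat w_s$ is the mean of the vectors in document $s$.
\item (Vertex hunting) Choose $K_1$ of the $\hat a_s$ and $K_2$ of the $\hat b_s$ that span simplices of largest volume. Report barycentric coordinates as memberships, and the values of $\hat G$ at pairs of vertices as the core.
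\end{enumerate}
Step 4 is a semialgebraic problem whose size depends only on the ranks.

\subsection{Theoretical Results}

All proofs are in Appendix~\ref{app}. We start with exact word distributions. Competing parameters may give each document its own pair of memberships.

\begin{theorem}[Number of topics and documents]\label{thm:docs}\leavevmode
\begin{enumerate}
\item[(a)] Let $\kappa\ge1$ and $n_0=\lfloor3mK_1K_2/\kappa\rfloor$. Suppose the design contains a matching of size $n_0+1$. Fix arbitrarily the memberships of the reviewers and papers outside this matching. For almost every core and almost every choice of the remaining memberships, all parameters that produce the same $D_1,\dots,D_n$ are equivalent.
\item[(b)] Let the design be a matching with $n\kappa<mK_1K_2-g$. For almost every core and memberships, there are arbitrarily close inequivalent parameters that produce the same $D_1,\dots,D_n$. This covers every $n>g$ when $\kappa\le0$, and every $n\le mK_1K_2/(2\kappa)$ when $\kappa\ge1$.
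\end{enumerate}
\end{theorem}

Part (a) allows anchors outside the matching, and it does not require a connected design. For example, let $K_1\ne K_2$, $\kappa\ge1$ and $N_1=N_2>n_0$. Then a generic tensor \eqref{eq:ttm} is determined by its diagonal fibers $\mathcal D_{ii\star}$.

We turn to documents of finite length. Let the $x_s$ be drawn independently from an unknown law $\mu$, which may make $a_s$ and $b_s$ dependent. With unlimited documents one learns the \emph{document law}
\[
\int\big(\mA^{(3)}\overline{G(x)}\big)^{\otimes M}\,d\mu(x).
\]
Call $\mu$ \emph{nondegenerate} if no nonzero polynomial vanishes on its support. Any law with a nonzero absolutely continuous part qualifies.

\begin{theorem}[Document length]\label{thm:words}
The following hold for almost every core $G$ and every nondegenerate $\mu$.
\begin{enumerate}
\item[(a)] Let $M<d$. For every core $G'$ in a neighborhood of $G$, there is a law $\mu'$ with the same support as $\mu$ such that $(\mA^{(3)},G',\mu')$ has the same document law as $(\mA^{(3)},G,\mu)$.
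\item[(b)] Let $M\ge4d$. If any triple $(\mA',G',\mu')$ has the same document law as $(\mA^{(3)},G,\mu)$, then $(\mA',G')$ is equivalent to $(\mA^{(3)},G)$.
\end{enumerate}
\end{theorem}

Below $d$ words, therefore, even an infinite corpus cannot tell $G$ from any nearby core. Anchors do not help, because $\mu'$ has the same support as $\mu$.

\begin{theorem}[Critical length]\label{thm:degree}
For $\kappa\ge1$,
\[
\max\Big\{\frac{pq}{m},\ \frac12\Delta^{1/\kappa}\Big\}\le d\le m\,\Delta^{1/\kappa}.
\]
If $\kappa=1$, then $d=\Delta$. If $m\ge2(p+q)$, then
\[
\frac{pq}{m}\le d\le\Big\lceil\frac{29\,pq}{m}\Big\rceil.
\]
\end{theorem}

For $K_1=K_2=K$, it follows that documents of length polynomial in $K$ suffice exactly when $\kappa=\Omega(K/\log K)$.

\begin{proposition}[Oracle procedure]\label{prop:oracle}
Let $m>2(p+q)$, and suppose the design contains a matching of size $\binom{m+L}{L}$. Fix the memberships outside this matching arbitrarily. For almost every core and remaining memberships, the oracle procedure returns the tensor with fibers $\mA^{(3)}\overline{G(a_s,b_{s'})}$, up to exchanging its first two modes. It uses $K_3^{O(K_1K_2/K_3)}\,\mathrm{poly}(n,R)$ arithmetic operations, counting square roots.
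\end{proposition}

The cost is polynomial in all dimensions when $K_3$ is at least a fixed fraction of $K_1K_2$.

For the estimator we treat the $x_s$ as deterministic, so the design is arbitrary.

\begin{assumption}\label{ass}
For a constant $c^*>0$, we have $\sigma_{K_3}(\mA^{(3)})\ge c^*$, and
\[
\frac1n\sum_s\phi(x_s)^2\ge c^*\|\phi\|^2
\]
for every polynomial $\phi$ of degree at most $L$ in each of $a$ and $b$.
\end{assumption}

The first condition is taken from \cite{LD}. The second holds with probability tending to one for samples from a nondegenerate law.

Call $x$ \emph{simple} if $dG(x)$ is injective and $x$ is the only preimage of $G(x)$. We show below that almost every point is simple for a regular $G$. If $m>2(p+q)$, then every point is simple for almost every $G$.

\begin{theorem}[Estimation]\label{thm:est}
Let $\kappa\ge1$, $M\ge4d$ and $z\ge1$, and suppose Assumption~\ref{ass} holds. Let $\varepsilon$ be the entrywise $\ell_1$ error of $\hat\mA^{(3)}$, with the true topics ordered to match it. For almost every core $G$ there are $C,c>0$ such that the following hold.
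\begin{enumerate}
\item[(a)] Put $\delta=\varepsilon+\sqrt{z/(nM)}$. With probability at least $1-Ce^{-z}$, if $\delta\le c$ then
\[
\inf_{\gamma\in\Gamma}\|\hat G\circ\gamma-G\|\le C\delta.
\]
\item[(b)] Suppose also that the anchor conditions hold and that all $x_s$ lie in a compact set $\mathcal K$ of simple points. Put $\eta=\varepsilon+\sqrt{z/M}$. With probability at least $1-Cne^{-z}$, if $\eta\le c$ then the core and every membership vector reported in Step 6 have $\ell_1$ error at most $C\eta$. This is up to relabeling, and up to exchanging the two modes if $p=q$.
\end{enumerate}
The constants depend only on the ranks, $G$, $c^*$ and, in (b), $\mathcal K$. In (a), the rate $(nM)^{-1/2}$ is locally minimax optimal, even if the topics and memberships are known.
\end{theorem}

Take $z$ logarithmic, and $\varepsilon$ of the order $(z/(nM))^{1/4}$ obtained in \cite{LD}. The bound on the core in (b) then has the same form as the bound in \cite[Theorem 2.4]{LD}, which requires the complete labeled tensor.

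Finally, the lower bound on document length uses the fact that the assignment may depend on the memberships. Independent assignment removes this obstruction, at least locally.

\begin{proposition}[Independent assignment]\label{prop:ind}
Let $m\ge2(p+q)$ and $M=5$, fix $\mA^{(3)}$, and allow only product laws $\mu$. Let $\theta$ consist of $G$ and the moments of order at most five of the two marginals. For almost every $\theta$, every sufficiently close $\theta'$ with the same document law has core $G\circ\gamma$ for some $\gamma\in\Gamma$.
\end{proposition}

\section{Related Literature}

\paragraph{Topic Modeling.}
The model and the anchor conditions are due to Liu and Donnat \cite{LD}. Matrix methods \cite{KW,TLD} recover the topics but do not factor the topic proportions further. Thresholds on the number of observations per group are known for finite mixtures \cite{VS}. Here the mixing law is unrestricted, and the target is the surface that carries it. Eliminating individual effects through moment equations is the principle behind functional differencing in panel data \cite{Bon}.

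\paragraph{Tensor Decompositions.}
The identifiability results of \cite{AZ,SBG} for nonnegative Tucker models concern a fully observed tensor. Completion from sampled fibers \cite{SDL} uses known positions and overlaps between the observed fibers.

\paragraph{Unlabeled Bilinear Models.}
Tenenbaum and Freeman \cite{TF} fit bilinear models of style and content to labeled data. Algorithms for unlabeled data appear in \cite{WPSZ}. The closest theory we know is that of Soh and Chandrasekaran \cite{SC}, who learn a linear map from images of unknown low-rank matrices. They prove local convergence of an alternating method under restricted isometry conditions. Theorem~\ref{thm:docs} treats a normalized rank-one version of that problem globally, down to the exact dimension threshold.

Polynomial maps of latent variables are also known to be identifiable when the coefficient matrix on all monomials has full column rank \cite{Ahuja}, and under suitable conditions when the latent law is Gaussian \cite{CLLZ}. In our setting the first condition needs at least $K_1K_2$ topics, and the second fixes $\mu$.

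\paragraph{Algebraic Tools.}
Fitting vanishing polynomials and differentiating them is the method of generalized PCA \cite{VMS}; see also \cite{BKSW}. The closure of $\im G$ is a linear projection of a Segre variety. It is classical that a general projection of positive codimension is birational onto its image, and that rulings appear in the second fundamental form \cite{GH}. Our argument needs a quantitative form of the first fact: equations of twice the lowest degree already determine the core. The degree bound for banded matrices in Appendix~\ref{app:degree} is an instance of the Buchsbaum--Rim complex \cite[Appendix A2.6]{Eis}, and we prove it directly. The largest-volume rule in Step 6 is that of \cite{Win}.

\section{Conclusion}

When $K_3\ge K_1+K_2$, the documents of a generic tensor topic model determine the array they came from. Labels and repeated observations can be replaced by a bounded number of words per document. This also bears on privacy, since two long documents by the same reviewer yield nearly the same recovered membership.

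Several questions remain open. For $1<\kappa<p+q$, our bounds on $d$ can differ by a factor of order $K_3$. We do not know a polynomial-time algorithm when the ranks grow and $K_3=o(K_1K_2)$. The constants in Theorem~\ref{thm:est} are not explicit, and the estimator has not been tested on data.

\appendix
\section{Appendix: Proofs}\label{app}

\subsection{Standard facts}

We use the following facts. See \cite{BCR} for (F1) and (F2), and \cite[Chapter 8]{Ful} for (F3).
\begin{enumerate}
\item[(F1)] A semialgebraic set has finitely many connected components. If it has dimension $e$, its closure is locally a smooth $e$-manifold outside a semialgebraic subset of dimension less than $e$.
\item[(F2)] Let a rational map, defined on a Zariski-open subset of a real vector space, have maximal Jacobian rank $e$. It has rank $e$ almost everywhere, and its image has dimension $e$. The points of lower rank map into a set of dimension less than $e$. The preimage of a semialgebraic set of dimension less than $e$ is null.
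\item[(F3)] Each irreducible component of the complex zero set of $k$ polynomials of degree at most $t$ has degree at most $t^k$. A generic system of $p+q$ biaffine equations has exactly $\Delta$ solutions in $\C^p\times\C^q$.
\item[(F4)] In a space of polynomials of dimension at most $k$, only zero vanishes at $k$ generic points. Indeed, each new generic point lowers the dimension until it reaches zero.
\item[(F5)] A $\Gamma$-invariant property that holds for almost every pair $(G,x)$ holds for each fixed $x$ and almost every $G$. This follows from Fubini's theorem, because translations of $x$ act on $\mathbb G$ by invertible linear maps.
\end{enumerate}
A vector field $v(a,b)=(\xi(a),\zeta(b))$ with $\xi,\zeta$ affine is called \emph{trivial}. These fields form the Lie algebra of $\Gamma$.

\subsection{Equations of low degree determine the core}

In this subsection $\kappa\ge1$. Finiteness of $d$ is proved by an independent count at the start of Appendix~\ref{app:degree}. The first lemma obtains an inverse of $G$ by differentiating one equation with respect to the core.

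\begin{lemma}\label{lem:inv}
Let $G$ be regular. There are polynomials $f,P_1,\dots,P_{p+q}$, with $\deg f<d$ and $\deg P_i\le d$, such that $f\circ G\ne0$ and
\[
\rho=(P_1,\dots,P_{p+q})/f\quad\text{satisfies}\quad\rho\circ G=\mathrm{id}.
\]
The coordinates of $F(w)=f(w)^2\,\big(w-G(\rho(w))\big)$ belong to $I_L(G)$. If $f(G(x))\ne0$, then $x$ is simple and $\ker dF(G(x))=\im dG(x)$.
\end{lemma}

\begin{proof}
Choose a nonzero $P\in I_d(G)$ and an index $k$ with $f:=\partial_kP\ne0$. Since $I_{d-1}(G)=0$, we have $f\circ G\ne0$.

The dimension of $I_d$ is constant near $G$. So for each $H\in\mathbb G$ there is a smooth curve $P^{(t)}\in I_d(G+tH)$ with $P^{(0)}=P$. Differentiating $P^{(t)}\circ(G+tH)=0$ at $t=0$ gives
\begin{equation}\label{eq:diff}
\dot P\circ G=-\nabla P(G)\cdot H.
\end{equation}
Let $H(x)$ be $-e_k$ times the $i$-th coordinate of $x$, and set $P_i=\dot P$. Then \eqref{eq:diff} says that $\rho\circ G=\mathrm{id}$.

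Because $G$ is biaffine, $F$ is a polynomial map of degree at most $2d$. It vanishes on $\im G$. The identity $\rho\circ G=\mathrm{id}$ shows that $x$ is simple when $f(G(x))\ne0$. At such a point $dF=f^2(\mathrm{Id}-dG\,d\rho)$, and $dG\,d\rho$ is a projection onto $\im dG$.
\end{proof}

If $m>2(p+q)$, every point is simple for almost every $G$. To see this, note that $G(x)=G(x')$ with $x\ne x'$ imposes $m$ independent linear conditions on $G$. So does $dG(x)y=0$ with $y\ne0$. The pairs $(x,x')$ and $(x,y)$ have only $2(p+q)$ parameters.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $G$ be regular and let $G'\in\mathbb G$ be arbitrary. If $I_L(G')\subseteq I_L(G)$, then $G'=G\circ\gamma$ for some $\gamma\in\Gamma$.
\end{lemma}

\begin{proof}
By Definition~\ref{def:reg}(i), the inclusion is an equality. Hence $f\circ G'\ne0$ and $F\circ G'=0$. Thus $G'=G\circ\psi$ for the real rational map $\psi=\rho\circ G'$.

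Write the first $p$ coordinates of $\psi$ as $\alpha_i/\alpha_0$ and the last $q$ as $\beta_j/\beta_0$. Here $\alpha=(\alpha_0,\dots,\alpha_p)$ is a vector of polynomials with no common factor, and so is $\beta$. Then
\[
\tilde G(\alpha,\beta)=\alpha_0\beta_0\,G'.
\]
The complex sets $\{\alpha=0\}$ and $\{\beta=0\}$ have codimension at least two. If $\alpha_0\beta_0$ were nonconstant, it would vanish at a point outside both sets, contradicting Definition~\ref{def:reg}(ii). So we may take $\alpha_0=\beta_0=1$.

Take the homogeneous parts of $\alpha$ and $\beta$ of highest degree in $a$. By (ii) again, $\tilde G$ does not vanish identically on this pair. The same applies to $b$. Since $G'$ is biaffine,
\begin{equation}\label{eq:deg}
\deg_a\alpha+\deg_a\beta\le1,\qquad\deg_b\alpha+\deg_b\beta\le1.
\end{equation}

The functions $1,\psi_1,\dots,\psi_{p+q}$ are linearly independent. Indeed, a relation with coefficients $\lambda_i$ puts $\lambda_0f+\sum_i\lambda_iP_i$ in $I_L(G')=I_L(G)$, and composing with $G$ gives $\lambda=0$.

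In particular, $\alpha$ and $\beta$ are nonconstant. By \eqref{eq:deg}, one is affine in $a$ alone and the other is affine in $b$ alone. Linear independence makes both maps invertible, and forces $p=q$ if the arguments are exchanged. Hence $\psi\in\Gamma$.
\end{proof}

Let $\iota(G)=I_L(G)$. This is a smooth rational map on the regular set. By Lemma~\ref{lem:rigid}, its fibers are the orbits of $\Gamma$. These have dimension $g$, since a regular $G$ is injective almost everywhere.

\begin{lemma}\label{lem:local}
For almost every $G$ the following hold.
\begin{enumerate}
\item[(a)] If $H\in\mathbb G$ and $H(x)\in\im dG(x)$ for almost every $x$, then $H=dG\cdot v$ for a trivial field $v$.
\item[(b)] Every $J$ in the closure of $\mathcal I$ that is close enough to $\iota(G)$ equals $\iota(G')$ for a regular $G'$ with $\|G'-G\|\le C\,\mathrm{dist}(J,\iota(G))$.
\end{enumerate}
\end{lemma}

\begin{proof}
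At almost every $G$ the rank of $\iota$ is locally constant. So $\ker d\iota$ is the tangent space $\{dG\cdot v:v\text{ trivial}\}$ of the orbit.

In (a), $\nabla P(G)\cdot H=0$ for all $P\in I_L(G)$. Equation \eqref{eq:diff}, applied in degree $L$, gives $\dot P\in I_L(G)$. This means $d\iota(H)=0$, which proves (a).

By (F1) and (F2), for almost every $G$ the closure of $\mathcal I$ is a manifold near $\iota(G)$, and $\iota$ is a submersion onto it at $G$. A smooth local section through $G$ proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:degree}}\label{app:degree}

\paragraph{Upper bounds.}
If $\deg P\le t$, then $P\circ G$ has degree at most $t$ in each of $a$ and $b$. Hence $d\le t$ whenever
\begin{equation}\label{eq:count}
\binom{m+t}{t}>\binom{p+t}{t}\binom{q+t}{t}.
\end{equation}
Comparing factors gives
\[
\binom{p+t}{t}\binom{q+t}{t}\le\Delta\binom{p+q+t}{t},\qquad
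\binom{m+t}{t}\ge\Big(1+\frac tm\Big)^{\kappa}\binom{p+q+t}{t}.
\]
So \eqref{eq:count} holds for $t=\lfloor m\Delta^{1/\kappa}\rfloor$.

Now let $m\ge2(p+q)$. Put $\tau=pq/m\le m/16$ and $t=\lceil29\tau\rceil\le2m$. The right side of \eqref{eq:count} divided by the left side is
\[
\prod_{l=1}^t\Big(\frac{l+p+q}{l+m}+\frac{pq}{l(l+m)}\Big)\le\Big(\frac56\Big)^t\prod_{l=1}^t\Big(1+\frac\nu l\Big),\qquad\nu=\frac{6\tau}5.
\]
Bounding $\sum_l\log(1+\nu/l)$ by the integral over $[0,t]$ shows that this is at most $[(5/6)^y\,e\,(1+y)]^\nu$, where $y=t/\nu\ge24$. The bracket is less than one for all $y\ge24$. Thus $d\le\lceil29pq/m\rceil$.

\paragraph{The lower bound $pq/m$.}
By symmetry assume $p\ge q$. Put $h=\lceil(m-p)/q\rceil\le m/q$ and $t=\lfloor p/h\rfloor$. It suffices to prove $d\ge t+1$, and we may assume $t\ge1$.

Let $G$ be regular and $0\ne P\in I_d(G)$. Differentiating $P\circ G=0$ in $a$ gives
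\[
B(b)\,\nabla P(G(a,b))=0,\qquad B(b)=(\partial_aG)^\top.
\]
Since $I_{d-1}(G)=0$, the vector $\nabla P\circ G$ is not identically zero. Fixing a suitable $a$ gives a nonzero polynomial vector in $b$, of degree less than $d$, annihilated by $B(b)$.

As $G$ varies, $B$ ranges over all $p\times m$ matrices with entries affine in $b$. We claim that a generic such matrix annihilates no nonzero polynomial vector of degree less than $t$. This is a maximal-rank condition, so one example suffices.

Let $\chi(z)=z^q+b_1z^{q-1}+\dots+b_q$. For $t'\ge t$, consider the $t'\times(q+t')$ banded matrix whose rows are the coefficient vectors of $\chi,z\chi,\dots,z^{t'-1}\chi$. A kernel vector is a linear functional $\lambda$ on polynomials of degree less than $q+t'$ that kills the multiples of $\chi$. Suppose its entries have degree less than $t$ in $b$.

Substitute $\chi=\prod_j(z-r_j)$. Each $b_i$ is affine in each root, so $\lambda$ has degree less than $t$ in each $r_j$. Put $\chi_j=\chi/(z-r_j)$, which does not involve $r_j$. Since $(z^t-r_j^t)\chi_j$ is a multiple of $\chi$,
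\[
\lambda(z^t\chi_j)=r_j^t\,\lambda(\chi_j).
\]
The left side has degree less than $t$ in $r_j$, so $\lambda(\chi_j)=0$. For distinct roots, the $\chi_j$ span the polynomials of degree less than $q$. Therefore $\lambda=0$.

Now form a block-diagonal matrix from $h$ such blocks, with heights at least $t$ that sum to $p$. It has $p+hq\ge m$ columns. Deleting surplus columns gives the required example.

\paragraph{The bounds involving $\Delta$.}
Let $X$ be the Zariski closure of $G(\C^{p+q})$. By Lemma~\ref{lem:inv}, $G$ is a bijection from $\{f\circ G\ne0\}$ onto $X\cap\{f\ne0\}$. So $X$ is irreducible of codimension $\kappa$.

A generic affine subspace of codimension $p+q$ meets $X$ in $\deg X$ points, all with $f\ne0$. For generic $G$, its equations pull back to a generic biaffine system. Thus $\deg X=\Delta$ by (F3). If $\kappa=1$, then $X$ is a hypersurface and $d=\Delta$.

In general, Lemma~\ref{lem:inv} provides $\kappa$ coordinates of $F$ whose gradients are independent at a point of $X$. Then $X$ is a component of their zero set, and (F3) gives $\Delta\le(2d)^\kappa$. \qed

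\subsection{Proof of Theorem~\ref{thm:docs}}

For $k$ documents, define
\[
\Lambda_k(G,x_1,\dots,x_k)=(G(x_1),\dots,G(x_k)).
\]
This map is invariant under $\Gamma$. The kernel of its differential consists of the tuples $(H,\dot x_1,\dots,\dot x_k)$ with
\begin{equation}\label{eq:ker}
H(x_s)+dG(x_s)\dot x_s=0\qquad\text{for all }s.
\end{equation}
Each trivial field $v$ gives a \emph{trivial solution} $H=-dG\cdot v$, $\dot x_s=v(x_s)$.

\paragraph{Part (b).}
Almost every parameter is interior and is a point of locally constant rank. The fiber of $\Lambda_n$ through it has local dimension at least $mK_1K_2-n\kappa>g$, so it is not locally contained in one orbit. We keep $\mA^{(3)}$ fixed, which forces $Q=\mathrm{Id}$ in any equivalence. The two stated ranges follow from $g\le(p+q)K_1K_2/2$.

\paragraph{Part (a), Step 1: a point where all solutions of \eqref{eq:ker} are trivial.}
Take $k=n_0$ and $h=\lceil\kappa/3\rceil$. Cover $[p]$ by nonempty sets $U_1,\dots,U_h$, each of size at most $\lceil p/h\rceil$, with total size $\max(p,h)$. Cover $[q]$ by $V_1,\dots,V_h$ in the same way. The numbers $m_l=|U_l|+|V_l|+1$ satisfy
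\[
\sum_lm_l\le p+q+3h-2\le m,\qquad m_l\le\frac{p+q}h+3\le\frac{3m}\kappa.
\]
Let $G=(G_1,\dots,G_h,0)$, where $G_l$ is a generic biaffine map of $(a_{U_l},b_{V_l})$ into $\R^{m_l}$. Take the $x_s$ generic.

Consider a solution of \eqref{eq:ker}, and let $H_l$ be the $l$-th block of $H$. Write $dG_l$ for the $m_l\times(m_l-1)$ Jacobian of $G_l$ in its own variables. The polynomial $\det[dG_l(x),H_l(x)]$ vanishes at every $x_s$. As $H_l$ varies, these polynomials form a space of dimension at most $m_lK_1K_2\le n_0$. By (F4), $H_l(x)\in\im dG_l(x)$ almost everywhere.

Expand $H_l$ in the variables outside the block:
\[
H_l=H_{00}(a_{U_l},b_{V_l})+\sum_{i\notin U_l}a_iH_{i0}(b_{V_l})+\sum_{j\notin V_l}b_jH_{0j}(a_{U_l})+\sum_{i\notin U_l,\,j\notin V_l}a_ib_jH_{ij}.
\]
Each coefficient lies in $\im dG_l$ almost everywhere. By Lemma~\ref{lem:local}(a), it equals $dG_l\cdot(\xi,\zeta)$ for a trivial field of the block.

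For $i'\in U_l$, the map $a_{i'}H_{i0}$ is also biaffine and tangent. Since $dG_l$ is injective almost everywhere, the field $(a_{i'}\xi,a_{i'}\zeta)$ is trivial too. So the field of $H_{i0}$ has $\xi$ constant and $\zeta=0$. Symmetrically, the field of $H_{0j}$ has $\xi=0$ and $\zeta$ constant. Both arguments apply to $H_{ij}$, which therefore vanishes.

It follows from \eqref{eq:ker} that each coordinate of $\dot a_s$ is a fixed affine function of $a_s$, and each coordinate of $\dot b_s$ is a fixed affine function of $b_s$. After subtracting a trivial solution, all $\dot x_s$ vanish. Then $H(x_s)=0$ for all $s$, and $H=0$ by (F4). The kernel thus has dimension $g$.

\paragraph{Step 2: finitely many candidate cores.}
Consider any point of the domain of $\Lambda_{n_0}$. Let the affine hulls of the $a_s$ and of the $b_s$ have codimensions $r$ and $r'$. The trivial solutions give a space of tuples $(\dot x_s)$ of dimension $g-pr-qr'$. The solutions with $\dot x=0$ include all $H$ that vanish on the product of the two hulls. These form a space of dimension
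\[
m\big(K_1K_2-(K_1-r)(K_2-r')\big)\ge m\max(r,r').
\]
Since $m>p+q$, the kernel has dimension at least $g$, with equality only if $r=r'=0$.

By Step 1, the points of maximal rank are exactly those where the kernel has dimension $g$. By (F2), the fiber through almost every parameter consists entirely of such points. It is therefore a $g$-dimensional manifold. Each orbit in it has dimension $g$, because $r=r'=0$, and is thus open in the fiber. By (F1), the fiber is a finite union of orbits.

\paragraph{Step 3: uniqueness.}
We first align the topic matrices. Since $n_0\ge K_1K_2\ge K_3$, the points $G(x_s)$ generically span $\R^m$ affinely. A competing topic matrix must then have the column space of $\mA^{(3)}$, so it equals $\mA^{(3)}Q^{-1}$ with the columns of $Q$ summing to one. Absorbing $Q$, we obtain $G'\in\mathbb G$ with $G'(x'_s)=G(x_s)$ for all $s$.

Step 2, applied to the first $n_0$ documents of the matching, leaves finitely many orbits for $G'$. For each orbit other than that of $G$, Lemma~\ref{lem:rigid} supplies $P\in I_L(G')\setminus I_L(G)$. For almost every choice of the last document in the matching, $P(G(x_{n_0+1}))\ne0$. This excludes that orbit.

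Hence $G'=G\circ\gamma$ for some $\gamma\in\Gamma$. By Lemma~\ref{lem:inv} and (F5), every $x_s$ in the design is simple for almost every $G$. So $\gamma(x'_s)=x_s$ for all $s$. \qed

\subsection{Proof of Theorem~\ref{thm:words}}

For a fixed $\mA^{(3)}$ of full column rank, the document law determines, and is determined by, the moments of $G(x)$ of order at most $M$.

\paragraph{Part (a).}
Let $u_M$ be the vector of monomials of degree at most $M$. For almost every $G$ we have $I_M(G)=0$. By nondegeneracy, the matrix
\[
S(G')=\int u_M(G')\,u_M(G')^\top d\mu
\]
is invertible at $G'=G$, and hence nearby. Define
\[
\lambda=S(G')^{-1}\int\big(u_M(G)-u_M(G')\big)\,d\mu,\qquad d\mu'=\big(1+\lambda^\top u_M(G')\big)\,d\mu.
\]
As $G'\to G$, the density tends to one uniformly on the compact support of $\mu$. By construction, $\int u_M(G')\,d\mu'=\int u_M(G)\,d\mu$. The constant monomial shows that $\mu'$ has mass one.

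\paragraph{Part (b).}
Let $G$ be regular. Since $K_3\le K_1K_2$, we have $I_1(G)=0$. The joint law of the first two words is then a matrix with the column space of $\mA^{(3)}$. As in Step 3 above, we may assume $\mA'=\mA^{(3)}$.

If $P\in I_L(G')$, then $\deg P^2\le4d\le M$. So
\[
\int(P\circ G)^2\,d\mu=\int(P\circ G')^2\,d\mu'=0.
\]
Nondegeneracy gives $P\in I_L(G)$, and Lemma~\ref{lem:rigid} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:est}}

\paragraph{Part (a).}
Let $\Psi$ be defined like $\hat\Psi$, but from the true topic matrix. Then $\|\Psi\|_{\rm op}\le1/c^*$ and $\Psi D_s=w_s$. For small $\varepsilon$ we also have $\|\hat\Psi-\Psi\|_{\rm op}\le C\varepsilon$.

With $\Psi$ in place of $\hat\Psi$, each entry of $\hat\Sigma$ is an unbiased average of at least $nM/(4L)$ independent bounded variables. Replacing $\Psi$ by $\hat\Psi$ changes each of them by at most $C\varepsilon$. Hoeffding's inequality therefore gives $\|\hat\Sigma-\Sigma\|\le C\delta$ with the stated probability.

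Identify a polynomial with its coefficient vector. By Assumption~\ref{ass},
\[
P^\top\Sigma P=\frac1n\sum_sP(G(x_s))^2\ge c^*\|P\circ G\|^2.
\]
So $\ker\Sigma=I_L(G)$, and the nonzero eigenvalues of $\Sigma$ are bounded below by a constant. The Davis--Kahan theorem gives $\mathrm{dist}(\hat I,\iota(G))\le C\delta$. Hence $\mathrm{dist}(J,\iota(G))\le2C\delta$.

By Lemma~\ref{lem:local}(b), $J=\iota(G')$ for a regular $G'$ with $\|G'-G\|\le C'\delta$. Lemma~\ref{lem:rigid} gives $G'=\hat G\circ\gamma$ for some $\gamma\in\Gamma$.

\paragraph{Part (b).}
Steps 5 and 6 commute with $\Gamma$, so we may assume $\hat G=G'$. Hoeffding's inequality and a union bound give $\max_s\|\hat w_s-w_s\|\le C\eta$.

By Definition~\ref{def:reg}(ii) and compactness, $\|G'(a,b)\|\ge c\,\|(1,a)\|\,\|(1,b)\|$ for all $G'$ near $G$. The minimizers $\hat x_s$ therefore exist and lie in a fixed ball. Comparing $\hat x_s$ with the candidate $x_s$ gives $\|G(\hat x_s)-G(x_s)\|\le C\eta$.

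Since $\mathcal K$ is a compact set of simple points, $\|G(x')-G(x)\|\ge c\|x'-x\|$ for $x\in\mathcal K$ and $x'$ in this ball. Otherwise a convergent subsequence would yield a second preimage or a kernel vector of $dG$. Thus $\max_s\|\hat x_s-x_s\|\le C\eta$.

The volume of a simplex is proportional to $|\det W|$, where the rows of $W$ are its vertices with the last coordinate restored. The estimated anchors achieve $|\det W|\ge1-C\eta$. So the true memberships of the selected documents form a stochastic matrix with absolute determinant at least $1-C\eta$.

By Hadamard's inequality, each row of this matrix has Euclidean norm at least $1-C\eta$. It therefore has an entry at least $1-C\eta$. These entries lie in distinct columns, since otherwise the determinant would be $O(\eta)$. The selected points are thus within $C\eta$ of the true vertices. The same holds for papers, and the bounds on the barycentric coordinates and the core follow.

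\paragraph{Optimality.}
Let $G$ be generic with positive core entries. Since $g<\dim\mathbb G$, there is an $H$ with $d\iota(H)\ne0$. Put $G_t=G+tH$ with $t=c/\sqrt{nM}$. Even if the topic of each word is revealed, the Kullback--Leibler divergence between the two corpora is at most $CnMt^2$.

We have $\mathrm{dist}(\iota(G),\iota(G_t))\ge c't$, while $\iota$ is $\Gamma$-invariant and locally Lipschitz. So no estimate has loss below $c''t$ at both cores. Le Cam's two-point bound gives the claim. \qed

\subsection{Proofs of Propositions~\ref{prop:oracle} and~\ref{prop:ind}}

Both proofs check a maximal-rank condition at the map
\[
G_0(a,b)=\big(a,\ b,\ (a_1b_j)_{j\ge1},\ (a_ib_1)_{i\ge2},\ 0\big),
\]
which belongs to $\mathbb G$ when $m\ge2(p+q)$.

\paragraph{Proof of Proposition~\ref{prop:oracle}.}
The procedure is affinely equivariant, so assume $w_s=G(x_s)$. By (F4), $I=I_L(G)$. By Lemma~\ref{lem:inv} and (F5), $T_s=\im dG(x_s)$ for almost every $G$. The gradients of $I$ at $w_s$ therefore span $T_s^\perp$.

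Identify $T_s$ with $\R^p\times\R^q$ through $dG(x_s)$, and let $G_{\rm bil}$ be the bilinear part of $G$. Differentiating $P\circ G=0$ twice in the direction $y=(\dot a,\dot b)$ gives
\[
y^\top\nabla^2P(w_s)\,y=-2\,\nabla P(w_s)\cdot G_{\rm bil}(\dot a,\dot b).
\]
So Step 3 asks for the linear vector fields that annihilate all the forms $\omega\cdot G_{\rm bil}(\dot a,\dot b)$ with $\omega\in T_s^\perp$. The field $Z(\dot a,\dot b)=(\dot a,-\dot b)$ is always a solution.

For $G_0$, these forms span the products $\dot a_1\dot b_j$ and $\dot a_i\dot b_1$. A linear field that annihilates $\dot a_i\dot b_j$ must scale $\dot a_i$ and $\dot b_j$ by opposite factors. The listed products connect all the coordinates, so the solution is unique up to scale. The same then holds for almost every $G$. The eigenspaces of $Z$ are the directions of the two flats through $w_s$.

Every point is simple, so flats of one family are equal or disjoint. Flats of different families meet exactly at $G(a_s,b_{s'})$. Finally, the linear systems have size polynomial in $n$, $R$ and $\binom{m+L}{L}\le K_3^L$, and Theorem~\ref{thm:degree} gives $L=O(K_1K_2/K_3)$. \qed

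\paragraph{Proof of Proposition~\ref{prop:ind}.}
The moments of $G(x)$ of order at most five are polynomials in $\theta$. They are constant on orbits of $\Gamma$, which generically have dimension $g$. By the constant rank theorem, it suffices to find one $\theta$ at which every kernel vector of the differential is tangent to the orbit.

Take $G_0$ with uniform marginals. A kernel vector consists of $H\in\mathbb G$ and a perturbation of the marginal moments, which induces a perturbation $\dot\E$ of the expectation. It satisfies
\[
\E[\nabla P(G_0)\cdot H]+\dot\E[P\circ G_0]=0\qquad\text{whenever }\deg P\le5.
\]
Let $v$ be the first $p+q$ coordinates of $H$. For $k>p+q$, let $\pi_k$ be the $k$-th coordinate of $G_0$. The polynomial $\phi=H_k-\nabla\pi_k\cdot v$ has degree at most three.

Regard $\pi_k$ and $\phi$ as polynomials in $w_1,\dots,w_{p+q}$, and take $P=(w_k-\pi_k)\phi$. Then $P\circ G_0=0$, and the display gives $\E[\phi^2]=0$. Thus $H=dG_0\cdot v$.

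For $\pi_k=a_ib_j$, this says that $b_jv_i+a_iv_{p+j}$ is biaffine. So $v_i$ does not depend on $b$, and $v_{p+j}$ does not depend on $a$. Hence $v$ is trivial. Subtracting the corresponding orbit direction makes $H=0$. Taking $P$ to be a monomial in $a$ or in $b$ then shows that the perturbation of the marginal moments vanishes. \qed

\end{document}
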